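# Arbitrary Sketches over Sampled Data Streams: Rate and Memory Bounds for Stable Aggregates

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sketch reads every tuple but stores little, while a sample reads few tuples. The two methods have so far been combined for particular aggregates. We combine them for every sketchable aggregate that is *stable*, meaning bounded and $1/N$-Lipschitz in a monotone norm in which a tuple has size at most 1 and the data has size at most $N$.**

Suppose such an aggregate has a sketch of size $k$ and fixed bias $\epsilon$ that is valid for real-valued frequencies. The sketch may be $k$ linear counters with any bounded decoder, or any $k$-bit protocol for insertions and deletions. We show that the aggregate can be estimated with error $8\epsilon$ from a Bernoulli sample of rate $p$, using $e^{O(k/p)}$ counters, whenever $p\ge C_\epsilon k/\log N$. In the worst case the rate is optimal up to a constant factor, and the memory is optimal up to the constant in the exponent and the word length. For sketches made of $r$ i.i.d. counters of dynamic range $\rho$, only $(2r\rho)^{O(1/p)}$ counters are needed, provided $N$ exceeds the same bound. As a consequence, every $\ell_1$-Lipschitz property of distributions on $d$ values that has a constant-size linear sketch can be estimated to comparable accuracy from $O(d/\log d)$ samples, with no symmetry or additivity assumed. Randomness and computation time are not charged.

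## I. Introduction

A system that cannot keep up with its input has to discard tuples. Sketches [1], [2] are designed on the assumption that nothing is discarded. Rusu and Dobra [3] studied this conflict for AGMS estimates of the join and self-join size. They obtained exact variance formulas for sketches of samples, and found experimentally that most of a stream can often be dropped. They also identified two obstacles. Sampling and sketching errors interact, and independent sketches become correlated when they read the same sample.

Their analysis uses the fact that the estimator is quadratic. The question behind it applies to every sketch: *if an aggregate can be sketched, how much of the stream has to be seen, and how much extra memory does it cost to see less?*

Some assumption is necessary. One counter determines whether a given key is present, but a small sample does not. We assume that a small relative change in the data causes a small change in the answer. Even then it is not evident that much can be dropped. If 90% of the tuples are lost and the rest are rescaled, the result can be far from the data in every relevant norm, and a nonlinear decoder can return an unrelated answer.

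In this paper we determine the worst-case answer for stable aggregates at fixed additive accuracy. With $N$ the size of the data and $k$ the size of one basic estimator, as defined in Section II, our contributions are:

- We convert any sketch of size $k$ into a linear sketch of a rate-$p$ sample. It has $e^{O(k/p)}$ counters and works down to $p=O(k/\log N)$ (Theorem 1).
- We handle much larger sketches when their counters are i.i.d. and have bounded dynamic range. The decoder is still arbitrary. At any constant rate, and for large enough $N$, the memory grows only polynomially (Theorem 2).
- We prove worst-case lower bounds on the rate and the memory that match Theorem 1 (Theorem 3). The rate bound holds even for algorithms that look up exact frequencies adaptively.
- We apply the results to sampling with and without replacement. In particular, a constant-size linear sketch of a Lipschitz property of distributions implies sublinear sample complexity.

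Section II defines the model. Sections III and IV develop the tools for sampling and for sketches, and Section V combines them. Applications are given in Section VI and lower bounds in Section VII. Section VIII concludes.

### Related Work

After [3], McGregor, Pavan, Tirthapura and Woodruff [4] treated frequency moments, support size, entropy and heavy hitters over sampled streams. Memory–sample tradeoffs for specific i.i.d. problems appear in [5], [6]. Special aggregates such as frequency moments allow polynomially small rates, and we do not improve those results.

A logarithmic saving in samples is known for symmetric properties [7] and for additive Lipschitz properties [8]. Polyanskiy and Wu [9] characterize the minimax risk of separable functionals. Our hypothesis, the existence of a sketch, requires none of these structures.

Robust algorithms that make few queries can be converted into sample-based algorithms [10], [11]. A sketch is more powerful, since one counter can depend on all the data. Theorem 3 gives a stable one-counter aggregate on $d$ keys that needs $\Omega(d/\log d)$ queries.

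Several ingredients have precedents. Fourier descriptions of sketches appear in [12], [13], and the Fourier bound for protocols is standard [14]. Greedy reduction of a Fourier norm is used in [15]. Proposition 2 adapts the analytic continuation method of lossy population recovery [16], [17]. The use of two independent copies in Theorem 2 resembles [18]. The lower bounds use a Hadamard rotation, as in [19].

## II. Preliminaries

A relation is a stream of $m$ tuples with keys in a finite domain $I$, where $d=|I|$. Tuple $t$ has key $i(t)$, and $f$ is the frequency vector. Several relations are treated as one over the disjoint union of their domains. For $\theta\in\mathbb R^I$ we write $\theta_t=\theta_{i(t)}$, so that $\langle\theta,f\rangle=\sum_t\theta_t$. A Bernoulli sample keeps each tuple independently with probability $p$, and has frequency vector $f'$.

Fix a norm on $\mathbb R^I$ with $\|e_i\|\le1$ for all $i$. It must be *monotone*: if $|x|\le|y|$ coordinatewise, then $\|x\|\le\|y\|$. Fix a known scale $N\ge1$ and let
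$$B_c=\{x\in\mathbb R^I: x\ge0,\ \|x\|\le cN\}.$$
An aggregate $\Phi:B_3\to[-1,1]$ is *stable* if
$$|\Phi(x)-\Phi(y)|\le\|x-y\|/N .$$
The input is an integer vector $f\in B_1$, and its tuples arrive in arbitrary order. The *error* of an estimator $X$ is $(E|X-\Phi(f)|^2)^{1/2}$, maximized over inputs.

Let $0<\epsilon\le1/10$. We say that $\Phi$ has a *sketch of size $k$ and bias $\epsilon$* in either of two cases.

- **Linear sketch.** There are a random matrix $A\in\mathbb R^{k\times I}$ and a random decoder $D:\mathbb R^k\to[-1,1]$, possibly dependent, with $|E D(Ax)-\Phi(x)|\le\epsilon$ for all $x\in B_3$.
- **Protocol.** Alice holds insertions $a\ge0$ and Bob holds deletions $b\ge0$, both real vectors. They exchange at most $k$ bits using public coins. Bob outputs a number in $[-1,1]$ whose mean is within $\epsilon$ of $\Phi(a-b)$ whenever $a-b\in B_3$.

Only the bias is constrained, so $k$ is the size of one basic estimator, however many are averaged in practice. As an example, the normalized join size $\langle f,g\rangle/(5N^2)$ is stable in $\ell_2$, and a clipped average of AGMS estimators has size $O(\epsilon^{-2})$.

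Validity on real inputs is needed for linear sketches, because one exact real counter can encode an entire integer vector. For protocols under $\ell_1$, it suffices to have $\Phi$ and the protocol on all nonnegative integer vectors. The players then use $\lfloor a+u\rfloor$ and $\lfloor b+u\rfloor$ for a public uniform $u\in[0,1)^I$, which gives a protocol for the stable extension $E\Phi(\lfloor x+u\rfloor)$.

We count counters or bits. Stored random coefficients and computation are free, in both the upper and the lower bounds. All maps are Borel. The letters $C$ and $c$ denote positive absolute constants, and $C_\epsilon$, $c_\epsilon$ depend only on $\epsilon$.

For a complex measure $\nu$, write $\hat\nu(x)=\int e^{\mathrm i\langle\theta,x\rangle}d\nu(\theta)$, and let $\|\nu\|_1$ be the total mass of $|\nu|$. We use three standard facts.

*Fact 1 ([20, Theorem 6.7]):* Let $H$ be a real function of independent variables. At a given point, let $\Delta_t$ be the supremum of the absolute changes in $H$ caused by altering variable $t$ alone. If $\sum_t\Delta_t^2\le v$ at every point, then $\Pr[|H-EH|>s]\le2e^{-s^2/(2v)}$. Hence $\|H-EH\|_{L^q}\le C\sqrt{qv}$ for $q\ge2$.

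*Fact 2 ([21, Theorem 2.2]):* Suppose $P^*$ minimizes $\mathrm{KL}(\cdot\|R)$ over a convex set of laws, and the minimum is finite. Then every $P$ in the set satisfies $\mathrm{KL}(P\|R)\ge\mathrm{KL}(P\|P^*)+\mathrm{KL}(P^*\|R)$.

*Fact 3 (Plancherel):* For $\alpha,\beta\in L^2(\mathbb R^k)$, the function $y\mapsto\int\alpha(y+w)\beta(w)\,dw$ equals $\hat\nu$ for a measure with $\|\nu\|_1\le\|\alpha\|_2\|\beta\|_2$.

## III. Sampling

We will express every sketchable stable aggregate as a mixture of characters $e^{\mathrm i\langle\theta,f\rangle}$. This section shows that suitable mixtures concentrate over the choice of the sample, and that a slightly smoothed character can be estimated from a sample.

### A. Generic Sampling

Call a positive measure $\mu$ on $\mathbb R^I$ *$\Gamma$-regular* if its mass is at most $\Gamma$ and
$$\mu\{\theta:|\langle\theta,v\rangle|\ge s\}\le\frac\Gamma N\max\Big(1,\frac{\|v\|}s\Big)\qquad\text{for all }v\in\mathbb R^I,\ s>0.\tag{1}$$
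Attach an independent random variable $w_t$ to each tuple. It may be a sampling decision or a random weight.

*Proposition 1 (Shared Sample):* Let $\mu$ be $\Gamma$-regular and $M\ge1$. Suppose the functions $y$ and $a$ satisfy, for all real $\vartheta$ and all $w$,
$$|y(\vartheta,w)|\le1,\qquad |y(\vartheta,w)-1-\mathrm i\,a(w)\vartheta|\le M^2\vartheta^2,\qquad |a(w)|\le M.\tag{2}$$
For any function $g$ with $|g|\le1$, put $H=\int g(\theta)\prod_t y(\theta_t,w_t)\,d\mu$. Then, for $q\ge2$,
$$\|H-EH\|_{L^q}\le C\sqrt q\,M^2\,\Gamma N^{-1/8}.$$

*Proof:* Let $G=\{\theta:\sum_t\theta_t^2\le N^{1/4}\}$. Choose independent uniform signs and put $v=\sum_t\pm e_{i(t)}$. Monotonicity gives $\|v\|\le N$. For $\theta\notin G$, the Paley–Zygmund inequality gives $|\langle\theta,v\rangle|\ge N^{1/8}/2$ with probability at least $3/16$. By (1), $\mu(G^c)\le11\Gamma N^{-1/8}$. It therefore suffices to treat the integral over $G$.

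Write $y_t=y(\theta_t,w_t)$ and $Y=\prod_ty_t$, and let $Y_{-t}$ be the product without factor $t$. Condition (2) implies $|1-y_t|\le2M|\theta_t|$. Replacing $y_t$ by $y_t'$ changes $Y$ by
$$(y_t'-y_t)Y+(y_t'-y_t)(1-y_t)Y_{-t}.$$
Thus altering $w_t$ changes the integral by at most $2M|\alpha_t|+10M^2\beta_t$, where
$$\alpha_t=\int_Gg\,\theta_tY\,d\mu,\qquad\beta_t=\int_G\theta_t^2\,d\mu .$$

Let $b\in\mathbb R^m$ be a Euclidean unit vector and put $v=\sum_tb_te_{i(t)}$. Since $|b_t|\le(N^{-1/2}+N^{1/2}b_t^2)/2$, we have $\|v\|\le\sqrt N$. On $G$ we have $|\langle\theta,v\rangle|\le N^{1/8}$. Splitting at the level $N^{-1/4}$ and using (1) gives
$$\Big|\sum_tb_t\alpha_t\Big|\le\int_G|\langle\theta,v\rangle|\,d\mu\le\Gamma N^{-1/4}+N^{1/8}\,\Gamma N^{-1/4}.$$
Considering real and imaginary parts, we get $\|\alpha\|_2\le3\Gamma N^{-1/8}$.

The same split with $v=e_{i(t)}$ gives $\beta_t\le2\Gamma N^{-1/2}$. Also $\sum_t\beta_t\le\Gamma N^{1/4}$, so $\|\beta\|_2\le2\Gamma N^{-1/8}$. These bounds hold at every point, and Fact 1 applies to the real and imaginary parts of the integral. ∎

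### B. Bernoulli Sampling

For the analysis only, give each tuple an independent weight $\xi_t$, uniform on $[1-\epsilon,1]$. The vector $\tilde f=\sum_t\xi_te_{i(t)}$ lies in $B_1$, and $\|\tilde f-f\|\le\epsilon N$. With $z(\vartheta)=Ee^{\mathrm i\vartheta\xi}$,
$$Ee^{\mathrm i\langle\theta,\tilde f\rangle}=\prod_tz(\theta_t).\tag{3}$$
The unbiased estimator of (3) from the sample can be exponentially large in $m$. We construct a bounded one. For complex $\lambda$ define
$$u=1-z,\qquad u_\lambda=\frac{u}{1+\lambda u},\qquad y_\lambda=1-\frac{u_\lambda}p,\qquad Y(\theta,\lambda)=\prod_{i\in I}y_\lambda(\theta_i)^{f_i'}.$$

*Proposition 2 (One Character):* Let $0<p\le1$ and $0<\eta<1$. Put $\gamma=\epsilon^2/56$ and $R=(3/(\gamma\eta))^{2/(\gamma p)}$.

(a) On the line $\operatorname{Re}\lambda=1/p$, the function $y_\lambda$ does not vanish. The factor that equals $y_\lambda(\vartheta)$ for a kept tuple and $1$ for a dropped tuple satisfies (2) with $M=2|\lambda|$.

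(b) There is a complex measure $\kappa$ on this line, with $\|\kappa\|_1\le\int|\lambda|^2d|\kappa|\le R$, such that for all $f$ and $\theta$,
$$\Big|\int EY(\theta,\lambda)\,d\kappa(\lambda)-\prod_tz(\theta_t)\Big|\le\eta .$$

*Proof:* For $w\ne0$,
$$|1-w|^2=1-|w|^2\,\big(2\operatorname{Re}(1/w)-1\big).\tag{4}$$
The case $\vartheta=0$ gives factors equal to 1, so let $\vartheta\ne0$. We have $|u|^2\le4\min(1,\vartheta^2/4)$ and $|z|=|\sin(\epsilon\vartheta/2)/(\epsilon\vartheta/2)|$. The inequality $1-|\sin x/x|\ge\min(1,x^2)/7$ gives $1-|z|^2\ge(\epsilon^2/7)\min(1,\vartheta^2/4)$. By (4), $\operatorname{Re}(1/u)\ge1/2+\gamma$. Since $1/u_\lambda=1/u+\lambda$,
$$\operatorname{Re}(1/u_\lambda)\ge1/2+\gamma+\operatorname{Re}\lambda.\tag{5}$$

(a) On the line, $\operatorname{Re}(p/u_\lambda)>1$. Hence $|u_\lambda|<p$, and $0<|y_\lambda|\le1$ by (4). The identity $u_\lambda=u-\lambda uu_\lambda$ gives $|u_\lambda|\le2p|\lambda||u|$, and then $|u_\lambda-u|\le2p|\lambda|^2\vartheta^2$. Also $|u+\mathrm i\vartheta E\xi|\le\vartheta^2/2$. Therefore $|y_\lambda-1-\mathrm i\vartheta E\xi/p|\le4|\lambda|^2\vartheta^2$.

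(b) Put $g(\lambda)=\prod_t(1-u_\lambda(\theta_t))$. By (4) and (5), $g$ is holomorphic and $|g|\le1$ on $\operatorname{Re}\lambda>-\gamma$. It equals $EY(\theta,\lambda)$ on the line, and $g(0)$ is the target. Apply the residue theorem to
$$\frac{g(\lambda)e^{s\lambda}}{2\pi\mathrm i\,\lambda(1+\lambda)^3},\qquad s=\frac2\gamma\ln\frac3{\gamma\eta},$$
on the strip $-\gamma/2\le\operatorname{Re}\lambda\le1/p$. The left boundary contributes at most
$$\frac{e^{-s\gamma/2}}{\pi\gamma}\int_{\mathbb R}(1/4+x^2)^{-3/2}dx\le\frac3\gamma e^{-s\gamma/2}=\eta.$$
On the right boundary set $d\kappa=e^{s\lambda}d\lambda/(2\pi\mathrm i\,\lambda(1+\lambda)^3)$. There $|\lambda|\ge1$, and $\int|\lambda|^2d|\kappa|\le\frac{e^{s/p}}{2\pi}\int_{\mathbb R}(4+x^2)^{-1}dx\le R$. ∎

## IV. Sketches

A decoder may be discontinuous and may use its counters to unlimited precision. Stability allows us to add noise to the input. Choosing the noise that maximizes the entropy of the counters smooths the decoder, at a cost that does not depend on the domain.

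*Proposition 3 (Fourier Form):* Let $\Phi$ be stable, with a sketch of size $k$ and bias $\epsilon$. Put
$$\tau=\exp\frac{k\ln(3/\epsilon)+1}\epsilon,\qquad\Lambda=2\sqrt\tau .$$
There is a complex measure $\nu_0$ with $\|\nu_0\|_1\le\Lambda$ and $|\hat\nu_0-\Phi|\le3\epsilon$ on $B_2$.

*Proof:* Consider first a linear sketch. Enlarging the row space or changing its basis can be absorbed in the decoder. We may thus assume that $k\le d$ and that $A$ has orthonormal rows.

Let $\mathcal P$ be the set of laws of $(A,AZ)$, where $Z\in B_\epsilon$ is random and independent of $(A,D)$. This set is convex and weakly compact. Let $P_{\rm ref}$ be the product of the law of $A$ and the uniform law on a Euclidean ball containing every $AB_\epsilon$. If $Z$ is uniform on $B_\epsilon$, the conditional density of $AZ$ is uniformly bounded, so the divergence from $P_{\rm ref}$ is finite. By lower semicontinuity, some $P^*\in\mathcal P$ minimizes $\mathrm{KL}(\cdot\|P_{\rm ref})$. Fix the corresponding $Z$, and let $\phi_A$ be the density of $AZ$ given $A$.

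Put $L=3/\epsilon$ and $\psi_A(y)=L^{-k}\phi_A(y/L)$. For $x\in B_2$ we have $(x+Z)/L\in B_\epsilon$, so the law $P_x$ of $(A,A(x+Z)/L)$ belongs to $\mathcal P$. Its conditional entropy is smaller than that of $P^*$ by exactly $k\ln L$. Fact 2 gives
$$E\ln\frac{\phi_A(AZ)}{\psi_A(Ax+AZ)}=\mathrm{KL}(P_x\|P^*)\le k\ln L .$$
The negative part of a log-likelihood ratio has mean at most 1. By Markov's inequality,
$$\Pr[\phi_A(AZ)>\tau\,\psi_A(Ax+AZ)]\le\epsilon.\tag{6}$$

For $j\in\mathbb Z$, let $U_j=\{2^j<\phi_A\le2^{j+1}\}$ and $V_j=\{\psi_A>2^j/\tau\}$. Define
$$D^*(y)=\sum_j\int(D1_{V_j})(y+w)\,(\phi_A1_{U_j})(w)\,dw .$$
By (6), $ED^*(Ax)$ is within $\epsilon$ of $ED(A(x+Z))$. The bias bound and stability put the latter within $2\epsilon$ of $\Phi(x)$. By Fact 3 and Cauchy–Schwarz, $D^*$ is the transform of a measure of mass at most
$$\sum_j\Big(2^{j+1}\operatorname{vol}(V_j)\int_{U_j}\phi_A\Big)^{1/2}\le\Big(\sum_j2^{j+1}\operatorname{vol}(V_j)\Big)^{1/2}\le\Big(4\tau\int\psi_A\Big)^{1/2}=\Lambda .$$
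Push this measure forward by $\omega\mapsto A^\top\omega$ and average over $(A,D)$. The result is $\nu_0$.

Now consider a protocol. Choose $M$ with $B_2\subseteq[0,M]^I$. Give Bob a uniform $b\in[0,dM]^I$ and give Alice $x+b$. For fixed coins the output is $\sum_j\alpha_j(x+b)\beta_j(b)$, where $j$ ranges over at most $2^k$ transcripts and $|\alpha_j|,|\beta_j|\le1$. Restrict $\alpha_j$ to $[0,(d+1)M]^I$ and $\beta_j$ to $[0,dM]^I$. By Fact 3, the mean over $b$ is the transform of a measure of mass at most $2^k(1+1/d)^{d/2}\le\Lambda$. Average over the coins. ∎

Some characters may still be too sensitive in a common direction, and sampling would then shift all of them together. Further noise removes such directions.

*Proposition 4 (Regular Form):* Under the same assumptions, there is a complex measure $\nu$ with $\|\nu\|_1\le\Lambda$ and $|\hat\nu-\Phi|\le4\epsilon$ on $B_1$, such that $|\nu|$ is $(32\Lambda/\epsilon)$-regular.

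*Proof:* Start with $\nu=\nu_0$. As long as some $v\ge0$ satisfies
$$|\nu|\{|\langle\theta,v\rangle|\ge4\}>\frac{2\Lambda}{\epsilon N}\max(1,\|v\|),\tag{7}$$
multiply $\nu$ by $\int_0^1e^{\mathrm is\langle\theta,v\rangle}ds$. The multiplier has modulus at most 1 everywhere, and at most $1/2$ on the set in (7). Each step therefore lowers $\|\nu\|_1$ by at least $\Lambda\max(1,\|v\|)/(\epsilon N)$. The process stops, and the chosen vectors satisfy $\sum_j\|v_j\|\le\epsilon N$.

At the end, $\hat\nu(x)=E\hat\nu_0(x+\sum_js_jv_j)$ for independent uniform $s_j\in[0,1]$. This is within $4\epsilon$ of $\Phi(x)$ on $B_1$. To obtain (1), use the failure of (7) for the positive and negative parts of $8v/s$. ∎

## V. Sketches over Samples

Both estimators in this section use complex counters of the form
$$S(\theta,\lambda)=\sum_{i\in I}f_i'\log y_\lambda(\theta_i),\qquad\text{so that}\qquad e^{S(\theta,\lambda)}=Y(\theta,\lambda).\tag{8}$$
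They are linear sketches of the sample, and the arrival order does not affect them.

### A. Arbitrary Sketches

*Theorem 1 (Sketch over Samples):* Let $\Phi$ be stable, with a sketch of size $k\ge1$ and bias $\epsilon$. For every $0<p\le1$ and $n\ge1$, there is a linear sketch of the rate-$p$ Bernoulli sample with $n$ complex counters and error at most
$$6\epsilon+K\big(N^{-1/8}+n^{-1/2}\big),\qquad K=\exp\frac{Ck\ln(1/\epsilon)}{\epsilon^3p}.$$
In particular, the error is at most $8\epsilon$ whenever $p\ge C_\epsilon k/\ln\min(N,n)$.

*Proof:* Take $\nu$ from Proposition 4, and take $\kappa$ from Proposition 2 with $\eta=\epsilon/\Lambda$. Put $\sigma=\nu\otimes\kappa$, so that $\|\sigma\|_1\le\Lambda R$. Draw $n$ independent pairs $(\theta^j,\lambda^j)$ from $|\sigma|/\|\sigma\|_1$ and maintain their counters (8). The basic estimators are
$$X_j=\|\sigma\|_1\,\frac{d\sigma}{d|\sigma|}(\theta^j,\lambda^j)\,Y(\theta^j,\lambda^j).$$
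Output the real part of their average, or 0 if $\sigma=0$.

Given the sample, the average has mean $H=\int Y\,d\sigma$ and variance at most $\Lambda^2R^2/n$.

By (3) and Proposition 2(b), $EH$ is within $\epsilon$ of $E\hat\nu(\tilde f)$. Proposition 4 and stability then give $|EH-\Phi(f)|\le6\epsilon$.

Finally, apply Proposition 1 for each $\lambda$, with $\mu=|\nu|$, $g=d\nu/d|\nu|$ and $M=2|\lambda|$. Minkowski's inequality over $|\kappa|$ gives
$$\|H-EH\|_{L^2}\le C(\Lambda/\epsilon)RN^{-1/8}.$$
Add the three errors. The value of $K$ follows from $\ln\Lambda=O(k\ln(1/\epsilon)/\epsilon)$ and $\ln R=O(\ln(\Lambda/\epsilon)/(\epsilon^2p))$. ∎

### B. Sketches with Many Independent Counters

Theorem 1 gives no saving once $k$ exceeds $\log N$. Large sketches, however, often consist of many small independent groups of counters. We show that the number of groups costs only a polynomial at a constant rate, even if the decoder combines the groups and their coefficients arbitrarily.

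A *repeated sketch* consists of $r$ i.i.d. matrices $A_1,\dots,A_r\in\mathbb R^{k\times I}$ and a decoder $D$ with values in $[-1,1]$. We require finite precision in the following sense.

- The decoder receives $(A_j,A_jx+g_j)_{j\le r}$, where the $g_j$ are independent standard Gaussian vectors. Its bias is at most $\epsilon$ on $B_1$.
- Each row $a$ satisfies $\Pr[|\langle a,v\rangle|\ge s]\le\rho\|v\|/(sN)$ for all $v$ and all $s>0$.

Thus the counters are measured in units in which noise of size 1 is harmless, and $\rho\ge1$ is their *dynamic range*. After scaling by $\rho/N$, AGMS rows satisfy the second condition for $\ell_2$, and Cauchy rows satisfy it for $\ell_1$.

*Theorem 2 (Repeated Sketches):* Let $\Phi$ be stable, with a repeated sketch as above. For $0<p\le1$, put
$$K'=(rk\rho/\epsilon)^{Ck/(\epsilon^2p)}.$$
If $N\ge K'$, there is a linear sketch of the rate-$p$ Bernoulli sample with at most $K'$ complex counters and error at most $8\epsilon$.

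*Proof:* We write the decoder as a multilinear form, show that its arguments behave as if they were independent, and then estimate it.

*The multilinear form.* Let $\mu$ be the law of $\zeta=(A,\omega)$, where $A$ is distributed as $A_1$ and $\omega\in\mathbb R^k$ is an independent standard Gaussian vector. Put $\theta=A^\top\omega$. A union bound over the rows shows that the law of $\theta$ is $\Gamma$-regular with $\Gamma=k^2\rho$.

Let $\ell=4rk\rho/\epsilon$ and $L=\ell^k$. For a bounded function $h(\theta)$, let $\mathcal Mh$ be the measure on pairs $(A,v)$, $v\in[-\ell,\ell]^k$, with density
$$(2\pi)^{-k/2}\,E_\omega\big[e^{-\mathrm i\langle\omega,v\rangle}h(A^\top\omega)\big]$$
relative to the law of $A$ times Lebesgue measure. Then $\|\mathcal Mh\|_1\le L\sup|h|$. Define
$$T[h]=\int D\,d(\mathcal Mh)^{\otimes r}=\int\Omega(\zeta_1,\dots,\zeta_r)\prod_jh(\theta^j)\,d\mu^{\otimes r},$$
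where the kernel $\Omega$ is obtained by integrating out $v_1,\dots,v_r$.

For $\chi_x(\theta)=e^{\mathrm i\langle\theta,x\rangle}$, the measure $\mathcal M\chi_x$ is the law of $(A_1,A_1x+g_1)$ restricted to the cube. For $x\in B_1$, each of the $rk$ noisy counters leaves $[-\ell,\ell]$ with probability at most $4\rho/\ell$. Hence
$$|T[\chi_x]-\Phi(x)|\le2\epsilon.\tag{9}$$

*Decoupling.* Apply Proposition 2 with $\eta=\epsilon/(rL)$, and consider the random functions
$$h_1=\chi_{\tilde f},\qquad h_2(\theta)=\int Y(\theta,\lambda)\,d\kappa(\lambda).$$
Both are bounded by $R$. The measure $\mathcal MEh_1$ is a subprobability measure, and $\|\mathcal MEh_2-\mathcal MEh_1\|_1\le\epsilon/r$.

For $J\subseteq\{1,\dots,r\}$, fix $\zeta_j$ for $j\in J$. Let $T_J[h]$ be the integral of $\Omega\prod_{j\notin J}h(\theta^j)$ over the other arguments. A fixed argument contributes a measure of mass at most $L$, and an argument integrated against $Eh$ contributes mass at most $1+1/r$. Thus $|T_J[Eh]|\le eL^{|J|}$ for $h\in\{h_1,h_2\}$. We claim that
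$$\|T_J[h]-T_J[Eh]\|_{L^2}\le\epsilon L^{|J|}.\tag{10}$$

Let $\delta=h-Eh$, and let $\delta'$ be an independent copy. Condition on $\delta'$ and apply Proposition 1 to the test function $\overline{\delta'}/(2R)$. For $h_1$ take $M=1$. For $h_2$ take $M=2|\lambda|$ and integrate over $|\kappa|$. This gives
$$\Big\|\int\delta\,\overline{\delta'}\,d\mu\Big\|_{L^{2r}}\le s:=C\sqrt r\,R^2\,\Gamma N^{-1/8}.$$
Now expand $h=Eh+\delta$ in $T_J[h]$. A term with $j\ge1$ copies of $\delta$ has the form $\int\Omega'\delta^{\otimes j}d\mu^{\otimes j}$, where $\Omega'$ is deterministic and $|\Omega'|\le eL^{|J|+j}$. By Cauchy–Schwarz, its second moment is at most
$$\sup|\Omega'|^2\,\big\|E[\delta^{\otimes j}\otimes\bar\delta^{\otimes j}]\big\|_{L^2(\mu^{\otimes2j})}
=\sup|\Omega'|^2\Big(E\Big|\int\delta\,\overline{\delta'}\,d\mu\Big|^{2j}\Big)^{1/2}\le\sup|\Omega'|^2s^j .$$
There are at most $r^j$ such terms, so the left side of (10) is at most $eL^{|J|}\sum_{j\ge1}(rL\sqrt s)^j$. The assumption $N\ge K'$ makes $rL\sqrt s\le\epsilon/6$, which proves (10).

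By (9) and stability, $|ET[h_1]-\Phi(f)|\le3\epsilon$. Also $|T[Eh_2]-T[Eh_1]|\le(1+\epsilon/r)^r-1\le2\epsilon$. Using (10) with $J=\emptyset$ for both functions gives
$$\|T[h_2]-\Phi(f)\|_{L^2}\le7\epsilon .$$

*The estimator.* For each of the $r$ arguments, draw $n$ independent pairs $(\zeta,\lambda)$ from $\mu\otimes|\kappa|/\|\kappa\|_1$ and maintain their counters (8). Each counter yields
$$W=\|\kappa\|_1\frac{d\kappa}{d|\kappa|}(\lambda)\,Y(\theta,\lambda),\qquad|W|\le R .$$
Average $\Omega(\zeta_1,\dots,\zeta_r)W_1\cdots W_r$ over all $n^r$ choices of one counter per argument, and output the real part.

Given the sample, the average has mean $T[h_2]$. At most a fraction $n^{-|J|}$ of the pairs of choices agree in exactly the arguments $J$. Their conditional covariance is zero if $J=\emptyset$. Otherwise it is at most $R^{2|J|}$ times the mean of $|T_J[h_2]|^2$ over the shared arguments. By (10), the expected conditional variance is at most
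$$\sum_{J\ne\emptyset}9\,(R^2L^2/n)^{|J|}=9\big((1+R^2L^2/n)^r-1\big).$$
This is at most $\epsilon^2$ for $n=\lceil20rR^2L^2/\epsilon^2\rceil$, and then $rn\le K'$. ∎

### C. Discussion

The structure found in [3] persists for arbitrary sketches. In Theorem 1, the term $Kn^{-1/2}$ contains the sketching error and its interaction with sampling, and averaging removes it. The term $KN^{-1/8}$ comes from the shared sample, and averaging does not affect it.

Exact arithmetic is not needed in Theorem 1. Each $Y$ can be stored as a running product in the unit disc. Rounding errors then add, so $O(\log(mK/\epsilon))$ bits per counter cost at most a further $\epsilon$ of error.

## VI. Applications

### A. Bernoulli Sampling

Fix $\epsilon$. With $n$ counters, a load shedder can reduce the stream by a factor of
$$\Omega\big(\log\min(N,n)/k\big)$$
for every stable aggregate with a sketch of size $k$. The shedder needs no knowledge of the keys or of the aggregate. For constant $k$, any constant reduction is possible with a constant number of counters once $N$ is large enough.

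For $r$ i.i.d. single counters with $r\rho$ polylogarithmic in $N$, Theorem 2 allows $p=O(\log\log N/\log N)$. At a constant rate the new sketch is still polylogarithmic.

The saving is in tuples observed. Each retained tuple updates more counters, so we do not claim a smaller total update time.

### B. Sampling with replacement

A short i.i.d. sample is a subsample of a longer one that was never drawn. Theorem 1 therefore predicts what the longer sample would have shown.

*Proposition 5 (Properties of Distributions):* Let $\Psi$ map probability vectors on $I$ to $[-1,1]$. Suppose it is 1-Lipschitz in $\ell_1$ and has a linear sketch of size $k$ and bias $\epsilon$ on probability vectors. Let $\hat P$ be the empirical distribution of $N$ draws from any $P$.

(a) If $C_\epsilon k/\ln\min(N,n)\le p\le1$, then the first $\mathrm{Binomial}(N,p)$ draws and $n$ counters suffice to estimate $\Psi(\hat P)$ with error $24\epsilon$.

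(b) If $k\le c_\epsilon\ln d$, then $O_\epsilon(kd/\log d)$ draws in expectation and $\lceil d^{0.01}\rceil$ counters suffice to estimate $\Psi(P)$ with error $25\epsilon$.

*Proof:* Put $\Phi(x)=\|x\|_1\Psi(x/\|x\|_1)/(3N)$, with $\Phi(0)=0$. This aggregate is stable in $\ell_1$, because
$$\|y\|_1\,\Big\|\frac x{\|x\|_1}-\frac y{\|y\|_1}\Big\|_1\le2\|x-y\|_1.$$
One extra counter for $\|x\|_1$ gives it a sketch of size $k+1$. By exchangeability, the observed draws are distributed as a Bernoulli sample of all $N$ draws, so Theorem 1 gives (a). For (b), take $N=\lceil d/\epsilon^2\rceil$ and use $E\|\hat P-P\|_1^2\le d/N$. ∎

For example, let $M$ be any known channel, with any finite number of outputs, and let $P_0$ be a reference distribution. For a vector $\zeta$ of independent standard Cauchy variables, as in [2],
$$E\cos\langle\zeta,M(P-P_0)\rangle=e^{-\|MP-MP_0\|_1}.$$
This is an unbiased sketch with one counter. Hence $\|MP-MP_0\|_1$ can be estimated to any fixed accuracy from $O(d/\log d)$ draws from $P$. In general this distance is neither symmetric nor additive in $P$.

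Proposition 5 also covers time-invariant randomized automata with $w$ states. Their transition matrix is linear in $P$, so it is a sketch of size $w^2$. If an automaton with a constant number of states estimates a Lipschitz property from any number of draws, then $O(d/\log d)$ draws suffice for comparable accuracy.

### C. Sampling without replacement

Suppose an online aggregation engine scans a relation of known size $m$ in random order. A prefix of independently chosen length $\mathrm{Binomial}(m,p)$ is exactly a Bernoulli sample. Theorems 1 and 2 apply to it unchanged. At fixed accuracy, every stable aggregate with a constant-size sketch can thus be estimated after an expected $O(1/\log N)$ fraction of the scan.

## VII. Lower Bounds

We now show that neither the rate nor the exponential memory in Theorem 1 can be improved in general.

*Theorem 3 (Optimality):* There is an absolute constant $c>0$ for which the following hold, with the Euclidean norm and with all frequencies bounded by a constant.

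(a) For every $k\ge1$ and $N\ge\sqrt k/c$, there is a stable aggregate with an unbiased linear sketch of size $k$ for which error $c$ requires sampling rate
$$p\ge c\min(1,k/\ln N),$$
whatever the memory. An algorithm that adaptively looks up exact frequencies must also read a $c\min(1,k/\ln N)$ fraction of the keys in the worst case.

(b) For every $k\ge2$, $p\le c$ and $N\ge\sqrt k/(cp)$, there is a stable aggregate with an unbiased linear sketch of size $k$ for which every one-pass algorithm with error $c$ on the rate-$p$ sample needs at least $e^{ck/p}$ bits.

After adjusting constants, we may assume that $k$ is a power of two, and we may use $2k$ counters in (b).

### A. The Hard Aggregate

*Hiding one bit.* Let $w$ be the probability density proportional to $(\sin(x/6)/x)^6$. Its Fourier transform vanishes outside $[-1,1]$. For $b\in\{0,1\}$, let $P_b$ put mass $2w(x)$ on each integer $x\equiv b\pmod2$. Poisson summation gives $\hat P_b(\omega)=\sum_j(-1)^{jb}\hat w(\omega+\pi j)$. Hence $P_0$ and $P_1$ are probability laws whose transforms agree on $[-2,2]$. They are symmetric and have finite fourth moments. For $s\ge1$,
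$$d_{\rm TV}\big(P_0*\mathcal N(0,s^2),\,P_1*\mathcal N(0,s^2)\big)\le Ce^{-s^2/4}.\tag{11}$$
To see this, take a smooth $\psi$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. In the convolution with $P_0-P_1$, the Gaussian can be replaced by the function $\varphi$ with $\hat\varphi=(1-\psi)e^{-s^2\omega^2/2}$. Cauchy–Schwarz and Plancherel give $\|\varphi\|_1\le C(\|\hat\varphi\|_2+\|\hat\varphi'\|_2)\le Ce^{-s^2/4}$.

*Spreading it over $k$ counters.* There are sets $\mathcal C_0,\mathcal C_1\subseteq\{0,1\}^k$ at Hamming distance more than $k/10$, such that a uniform word from either set is uniform on any $\lfloor k/10\rfloor$ coordinates. For $k=1$, take $\{0\}$ and $\{1\}$. For even $k$, a Hamming ball of radius $k/10$ has fewer than $2^{k/2}$ points. By a union bound, some binary $(k/2)\times k$ matrix has every $\lfloor k/10\rfloor$ columns independent. Let $\mathcal C_0$ be its row space. The same volume bound gives a coset $\mathcal C_1$ at the required distance.

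Let $\mathcal L_b=\{v\in\mathbb Z^k:v\bmod2\in\mathcal C_b\}$, and define
$$\phi(v)=\max\big(-1,\ 1-2\sqrt{10/k}\,\operatorname{dist}_2(v,\mathcal L_0)\big).$$
Then $\phi=(-1)^b$ on $\mathcal L_b$.

*The relation.* Let $J\ge2$ be a power of two, and let $H$ be the orthogonal $J\times J$ Hadamard matrix. The keys are the $d=kJ$ cells of a $k\times J$ array. Let $Q$ be a large integer constant. Given a bit $b$, generate $f$ as follows.

1. For each column $j$, independently choose a uniform word from $\mathcal C_b$. Draw the entries $z_{aj}$ independently, from $P_0$ or $P_1$ according to bit $a$ of that word.
2. For each row $a$, put $x_a=Hz_a+g_a/Q$, where the $g_a$ are independent standard Gaussian vectors.
3. Let $f_{ai}$ be the integer in $[0,2Q^2]$ nearest to $Q(x_{ai}+Q)$.

For any real array $f$, define
$$\tilde z_a=H^\top(f_a/Q-Q\mathbf 1),\qquad\Psi(f)=\frac1J\sum_j\phi(\tilde z_{1j},\dots,\tilde z_{kj}).$$
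Choosing a uniform column gives an unbiased linear sketch of $\Psi$ of size $k$. Put $N_0=2Q^2\sqrt d$. Every generated relation has norm at most $N_0$, and $\Psi$ is $(13Q/N_0)$-Lipschitz by Cauchy–Schwarz.

The entries $x_{ai}$ have bounded fourth moments. Noise, clipping and rounding therefore give $E\|\tilde z-z\|_2^2\le Cd/Q^2$. We fix $Q$ so that
$$E|\Psi(f)-(-1)^b|\le C/Q\le1/100.\tag{12}$$

### B. Sampling Rate

*Proposition 6 (Lookups):* There are constants $\beta_0,c_0>0$ such that the following holds for $\beta\le\beta_0$. If an algorithm makes at most $\beta d$ adaptive lookups, then its output laws under $b=0$ and $b=1$ are at total variation distance at most $Je^{-c_0k/\beta}$.

*Proof:* Reveal $x_{ai}$ in place of $f_{ai}$, and assume that no cell is read twice. Switch the columns from $\mathcal C_0$ to $\mathcal C_1$ one at a time. It suffices to bound the effect of switching column $j$ when all other columns of $z$ are known.

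Every entry of $H$ has modulus $J^{-1/2}$. A lookup in row $a$ is therefore equivalent to observing $z_{aj}$ with fresh Gaussian noise of variance $J/Q^2$. Put $q=\lfloor20\beta J\rfloor$. The mean of the first $q$ observations of a row is a sufficient statistic for them, and its noise has variance at least $1/(20\beta Q^2)$. By (11), their laws under the two values of the row's bit are at distance at most
$$\delta=Ce^{-1/(80\beta Q^2)}.$$
This also holds when $q=0$. Write these laws as $(1-\delta)R+\delta R_0$ and $(1-\delta)R+\delta R_1$.

Simulate the algorithm as follows. Flag each row independently with probability $\delta$, and inspect the codeword bits of the flagged rows. Generate the first $q$ observations of a flagged row from $R_0$ or $R_1$, and those of an unflagged row from $R$. When a row is read more than $q$ times, inspect its bit and continue from the correct conditional law.

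Fewer than $k/20$ rows are read more than $q$ times. Unless more than $k/20$ rows are flagged, the simulation inspects at most $k/10$ bits. These are uniform under both codes, even when chosen adaptively. The distance is thus at most $2^k\delta^{k/20}$, which is at most $e^{-c_0k/\beta}$ for small $\beta$. ∎

A Bernoulli sample can be simulated by lookups. Give each key $2Q^2$ slots, mark each slot with probability $p$, and read the keys that have a marked slot. Put $\beta=20Q^2p$. By the Markov and Chernoff bounds, more than $\beta d$ keys are read with probability at most $\min(1/10,2^{-\beta d})$. For $\beta\le\beta_0$, the two laws of the sample are therefore at distance at most
$$\Delta=Je^{-c_0k/\beta}+\min(1/10,\,2^{-\beta d}).\tag{13}$$

*Proof of Theorem 3(a):* Take the largest $J$ with $N_0\le N$. Then $\Phi=\Psi/(40Q)$ is stable. By (12), the sign of an estimator with error at most $1/(4000Q)$ recovers $b$ with probability at least $0.9$. Its two laws are then at distance at least $0.8$. Since $\ln(2J)=O(\ln N)$, Proposition 6 gives the bound on lookups, and (13) gives the bound on the rate. ∎

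### C. Memory

*Proof of Theorem 3(b):* Choose $J\in[p^{-2},2p^{-2})$. For small $p$, (13) gives $\Delta\le e^{-c_1k/p}$ for a constant $c_1>0$.

Stream $2M$ blocks on disjoint sets of keys, one after another, each sorted by key. Each block is generated as in Section VII-A. For $\ell\le M$, block $\ell$ uses an independent uniform bit $b_\ell$, and block $M+\ell$ uses $b_\ell\oplus b$. Define
$$\Psi^*(f)=\frac1M\sum_{\ell\le M}\Psi(f^\ell)\,\Psi(f^{M+\ell}).$$
Choose a uniform $\ell$ and an independent uniform column in each of its two blocks. This gives an unbiased sketch with $2k$ counters. Take the largest $M$ with $N_0\sqrt{2M}\le N$. The Lipschitz constant of $\Psi^*$ is at most $26Q/(N_0\sqrt{2M})$, so $\Psi^*/(40Q)$ is stable. By (12), $E|\Psi^*(f)-(-1)^b|\le1/50$. An algorithm with error at most $1/(4000Q)$ again has output laws at distance at least $0.8$.

Fix the algorithm's coins, and let $S$ be its $s$-bit state after the first $M$ blocks. Let $U$ contain each $\ell\le M$ independently with probability $\Delta$. By (13), the sample of the remaining blocks can be generated from $U$ and $(b_\ell\oplus b)_{\ell\in U}$ alone. Shearer's entropy inequality gives
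$$\mathrm H(b_U\mid S,U)\ge\Delta\,\mathrm H(b_1,\dots,b_M\mid S)\ge\Delta(M-s),$$
so $\mathrm I(S;b_U\mid U)\le\Delta s$. By Pinsker's inequality, for either value of $b$, replacing the revealed bits by fresh uniform bits changes the joint law by at most $\sqrt{\Delta s}$. After this replacement nothing depends on $b$. Averaging over the coins gives $0.8\le2\sqrt{\Delta s}$. Hence $s\ge0.16\,e^{c_1k/p}$, which proves the claim for small $c$. ∎

## VIII. Conclusions

For stable aggregates at fixed additive accuracy, a sketch of size $k$ can always be replaced by a sketch of a sample of rate $O(k/\log N)$. At rate $p$ the cost is $e^{O(k/p)}$ counters. The rate is optimal in the worst case up to a constant factor, and the memory is optimal up to the constant in the exponent and the word length. For sketches made of i.i.d. counters of bounded dynamic range, a constant sampling rate costs only polynomially more memory on large enough data.

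The constructions are not claimed to be computationally efficient. We have not optimized the dependence on $\epsilon$, and we do not know whether the dependence on $r$ and $\rho$ in Theorem 2 is necessary. It also remains open whether Theorem 1 extends to all nonlinear algorithms that support insertions only.
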